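# What Channel Noise Can Protect: Private Over-the-Air Estimation with Compromised Users and Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-dimensional Gaussian or product Bernoulli mean from $n$ users who share $s$ uses of a Gaussian multiple-access channel without feedback. The processor may learn the transmitted signals of all but $h$ users, and must still obtain at most $\epsilon$ nats about each remaining sample. For $s\ge d$ and $\epsilon\ge1/n$, receiver noise is known to give this protection at the nonprivate error $O(1/n)$. We show that one missing channel use removes this advantage, up to logarithmic factors. For fixed $s<d$, $1/n\le\epsilon\le1$ and polynomially large signal-to-noise ratio, the minimax squared error is $1/n+1/(nh\epsilon)$ up to a power of $\log n$. If also $h^2\epsilon\to0$ and $n\epsilon$ exceeds a fixed power of $\log n$, the error equals
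$$\frac{(d-2s)_+^2\,\sigma^2+o(1)}{2nh\epsilon},$$
where $\sigma^2$ is the largest variance of a sample coordinate. In this regime each channel use removes exactly two coordinates from the leading cost of privacy. The lower bounds hold at every power and for arbitrary randomized encoders with public randomness.

## I. Introduction

A wireless channel adds the signals sent over it. A central processor can therefore estimate a population mean from one superposition of many users' samples, much more efficiently than by decoding each user [2], [3]. The same superposition hides individual samples.

Zhan [1] measured this effect by mutual information. With $d$ channel uses, his scheme leaks at most $\epsilon$ nats about one sample given all the others, and adds an error of order $d^2/(n^2\epsilon)$. Separate digital reports incur the error $d^2\sigma^2/(2n\epsilon)$ [4], which is larger by a factor of order $n$. A related gain holds for differential privacy [5].

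The conditioning in [1] is meant to guard against attacks on other users. An attacked device, however, can reveal its transmitted signal as well as its sample, and its local noise can then be subtracted. Receiver noise cannot be subtracted in this way. Users who lower their power are protected by it [6], [7], and with $d$ channel uses the factor $n$ survives the compromise of all other users.

Systems often have fewer channel uses than coordinates [8]. Linear encoders then fail, but at high power nonlinear encoders can pack many sums into one channel use. It is not clear whether one real noise variable can also protect many sums. The converse bounds of [2], [3], [9] do not answer this, since they rest on channel capacity and weaken as the power grows. A direct application of [4] gives only the order $d^2/(n^2\epsilon)$.

We answer the question for the Gaussian location and product Bernoulli models in fixed dimension, without feedback. Suppose that $h$ users remain uncompromised, that $1/n\le\epsilon\le1$, and that polynomially large power is available. There are two thresholds.

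1. The polynomial rate changes at $s=d$. For every $s<d$, the error is $1/n+1/(nh\epsilon)$ up to logarithmic factors. For example, with $h=1$ and $\epsilon=1/n$, the error is $O(1/n)$ at $s=d$, but at least an inverse power of $\log n$ at $s=d-1$.
2. The leading constant vanishes at $s=d/2$. When $h^2\epsilon\to0$ and $n\epsilon$ is at least a fixed power of $\log n$, the coefficient of $1/(nh\epsilon)$ is exactly $(d-2s)_+^2\sigma^2/2$.

Our schemes combine familiar ingredients: lattice computation [10], modulo transmission with side information [11], the square-root law of covert communication [12], and reports that encode data in the parameter of a counting distribution [13]. Our converse reveals to the processor one attacker's view of each group of $h$ users. Privacy makes these views nearly uninformative, and given them the unknown part of each group's signal is small, whatever the power. We analyze the remaining sum by Fourier level sets, in the spirit of Halász [15], and conclude with a variant of the matrix van Trees inequality [14].

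Section II gives the model. Section III presents the schemes. Section IV proves the lower bounds and compares the results with digital transmission, and Section V concludes. Two lemmas are proved in the appendices.

## II. Problem Formulation

The users hold independent samples $U_1,\dots,U_n$ from $p_\theta$. A public random variable $\Omega$, independent of the samples, is known to everyone. User $i$ computes $X_i\in\mathbb R^s$ from $U_i$, $\Omega$ and independent private coins. The encoders may differ between users. The processor receives
$$Y=\sum_{i=1}^nX_i+Z,\qquad Z\sim\mathcal N(0,I_s).$$
The noise is normalized, so the power constraint $\mathbb E_\theta|X_i|^2\le sP$ makes $P$ the signal-to-noise ratio. We allow $P=\infty$.

**Definition 1.** In the *Gaussian location model*, $p_\theta=\mathcal N(\theta,\sigma^2I_d)$ and $\Theta=\{|\theta|\le B\sqrt d\}$.

**Definition 2.** In the *product Bernoulli model*, $p_\theta=\prod_j\mathrm{Bernoulli}(\theta_j)$ and $\Theta=[0,1]^d$. Here we put $\sigma^2=1/4$.

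**Definition 3.** A scheme is *$(\epsilon,h)$-private* if, for every $\theta$, every set $H$ of $h$ users and every $i\in H$,
$$I_\theta\big(U_i;Y\,\big|\,\Omega,\ (U_l)_{l\ne i},\ (X_l)_{l\notin H}\big)\le\epsilon.$$

With $Y_H=\sum_{l\in H}X_l+Z$, this condition reads
$$I_\theta(U_i;Y_H\mid\Omega,U_{H\setminus i})\le\epsilon.\tag{1}$$
The case $h=n$ is the conditional privacy of [1]. The case $h=1$ allows all other users to be compromised.

We study
$$R^*=\inf\ \sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta(Y,\Omega)-\theta|^2,$$
where the infimum is over estimators and $(\epsilon,h)$-private schemes of power $P$. Throughout,
$$N=nh\epsilon,\qquad L=\log n.$$
Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The constants $c,C>0$ depend only on $d,s,B,\sigma$ and may change from line to line.

From now on we standardize the samples, replacing $U$ by $U/\sigma$ in the Gaussian model and by $2U-1$ in the Bernoulli model. Each coordinate then has variance at most one. Squared errors for $\theta$ are $\sigma^2$ times those for the standardized mean.

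## III. Layered Over-the-Air Estimation: Hiding Two Coordinates in One Channel Use

### A. Uncoded Transmission and Digital Reports

The full-bandwidth benchmark is the uncoded scheme of [1], [2] with the power control of [6], [7].

**Lemma 1.** If $s\ge d$ and $P\ge C\epsilon$, then for every $h$,
$$R^*\le\frac{d\sigma^2}{n}+\frac{d^2\sigma^2}{2n^2\epsilon}.$$

*Proof.* Send $\alpha U_i$ in $d$ channel uses, with $\alpha^2=2\epsilon/d$. The leakage is at most $\frac d2\log(1+\alpha^2)\le\epsilon$. Divide the output by $n\alpha$. ∎

For $s<d$ we also use integer messages, which we call *reports*.

**Lemma 2.** Let $\chi$ be a function of one sample, with $|\chi|\le n$ and $\operatorname{Var}_\theta\chi\le1$ for all $\theta$. Fix a budget $\beta\in[n^{-2},1]$. Let user $i$ draw
$$J_i\sim\mathrm{Poisson}\big(\mu+n^2(\chi(U_i)+n)\big),\qquad\mu=\frac{n^4}{2h\beta}.$$
Then $I_\theta(U_i;\sum_{l\in H}J_l\mid U_{H\setminus i})\le\beta$ whenever $i\in H$ and $|H|=h$. The estimator $n^{-3}\sum_iJ_i-\mu/n^2-n$ is unbiased for $\mathbb E_\theta\chi$ and has variance at most
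$$\frac1n+\frac1{2nh\beta}+\frac2{n^2}.$$
If $|\chi|\le1$, its fourth central moment is at most $C\big(\frac1n+\frac1{nh\beta}\big)^2$.

*Proof.* Given $U_H$, the sum over $H$ is Poisson with mean at least $h\mu$. Compare it with the Poisson law in which $\chi(U_i)$ is replaced by its mean. Since
$$D_{\rm KL}(\mathrm{Poisson}(x)\,\|\,\mathrm{Poisson}(y))\le\frac{(x-y)^2}{2\min(x,y)},$$
the leakage is at most $n^4/(2h\mu)=\beta$. The moment bounds follow from independence, from $\operatorname{Var}J_i\le\mu+2n^3+n^4$, and, when $|\chi|\le1$, from $\mathbb E(J_i-\mathbb EJ_i)^4\le C(\mu+n^4)^2$. ∎

Up to $d$ reports can be placed on top of another signal. With $Q=n^{10}$, user $i$ adds $\sum_{l\ge1}Q^lJ_i^{(l)}$ to its first channel input. Each total $\sum_iJ_i^{(l)}$ is conditionally Poisson with mean at most $n^7$.

Suppose that the rest of each user's input has magnitude at most $n$. The processor rounds $Y_1/Q$ to an integer and reads its digits in base $Q$. Except with probability $Ce^{-n}$, it recovers all the totals and can subtract them from $Y_1$. This uses power at most $n^C$. We project the final estimate onto the bounded convex set $\Theta$, so decoding failures add only $Ce^{-n}$ to the error.

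Each report and each remaining signal below uses fresh private coins. The corresponding components of $Y_H$ are therefore conditionally independent given $U_H$, and the leakage (1) is at most the sum of their leakages.

### B. Two Layers under the Same Noise

Gaussian noise hides a very small shift. It also hides a sufficiently rare pulse, even a tall one. After summation, the processor can separate the two by reducing modulo the pulse height.

**Theorem 1.** Consider either model with $1\le s<d$. Let $n\ge C$, $P\ge n^C$ and $1/n\le\epsilon\le1$.

1. For every $h$, we have $R^*\le C(1/n+1/N)$.
2. If also $h^2\epsilon\le1/C$, then
$$R^*\le\frac{(d-2s)_+^2\sigma^2}{2N}+\frac CN\Big(\log\frac1{h^2\epsilon}\Big)^{-1/4}.$$

*Proof.* For the first part, report every coordinate, clipped to $[-n,n]$, with budget $\epsilon/d$. Clipping does not increase the variance, and its bias is exponentially small.

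For the second part, set
$$\gamma=\Big(\frac1{10}\log\frac1{h^2\epsilon}\Big)^{1/4},\qquad\Delta=\gamma^2,\qquad\kappa=\gamma h\epsilon,\qquad\alpha=\frac{\sqrt{\gamma N}}n.$$
We may assume that $\gamma$ exceeds a large constant. Since $h^2\epsilon=e^{-10\gamma^4}$ and $1/n\le\epsilon$,
$$\kappa^2=\gamma^2\epsilon e^{-10\gamma^4},\qquad\alpha^2\le\gamma\epsilon e^{-10\gamma^4}.\tag{2}$$

*Encoding.* Assign an ordered pair of coordinates to each channel use, so that $\min(d,2s)$ coordinates are covered. For the pair $(j,l)$, let
$$b_i=\mathbf 1\{U_{ij}>0\},\qquad b_i'=\mathbf 1\{U_{il}>0\},$$
with means $p$ and $p'$. User $i$ draws $t_i\sim\mathrm{Bernoulli}(\kappa)$ and sends
$$\Delta t_ib_i+\alpha b_i'.\tag{3}$$
The users also report $b_i'$ with budget $\epsilon/\gamma$, which gives a coarse estimate $\tilde p$ of $p'$. If $d>2s$, they report each uncovered coordinate with budget $\epsilon(1-2s/\gamma)/(d-2s)$.

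*Privacy.* By data processing, the leakage of (3) is largest when the other users' signals are removed. It is then at most the maximum, over $b_i$ and $b_i'$, of the $\chi^2$-divergence of the noisy signal from $\mathcal N(0,1)$. The $\chi^2$-divergence of $\mathcal N(x,1)$ is $e^{x^2}-1$. By the triangle inequality in $L^2$ and (2), the leakage is at most
$$2(e^{\alpha^2}-1)+2\kappa^2e^{(\Delta+1)^2}\le4\alpha^2+2\kappa^2e^{4\gamma^4}\le\epsilon/\gamma.$$
All the leakages sum to at most $\epsilon$.

*Estimation.* After the reports are removed, the output $y$ of this channel use satisfies
$$y-n\alpha\tilde p=\Delta\Pi+e,\qquad\Pi=\sum_it_ib_i,\qquad e=\alpha\sum_ib_i'+z-n\alpha\tilde p,$$
where $z\sim\mathcal N(0,1)$. We have $n\alpha^2=\kappa\le1$ and $(n\alpha)^2=\gamma N$. Lemma 2 gives $\mathbb E(\tilde p-p')^4\le C\gamma^2/N^2$. Hence $\mathbb Ee^4\le C\gamma^4$.

Let $[x]_\Delta\in[-\Delta/2,\Delta/2)$ be the residue of $x$ modulo $\Delta$. Put
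$$\hat p=\frac{y-n\alpha\tilde p}{\Delta n\kappa},\qquad\hat p'=\tilde p+\frac{[y-n\alpha\tilde p]_\Delta}{n\alpha}.$$
Since $\Pi\sim\mathrm{Binomial}(n,\kappa p)$ and $n\kappa=\gamma N\ge1$, we get $\mathbb E(\hat p-p)^2\le C/(\gamma N)$. For the second estimate,
$$n\alpha(\hat p'-p')=\alpha\sum_i(b_i'-p')+z+([e]_\Delta-e).$$
The last term has magnitude at most $2|e|\mathbf 1\{|e|\ge\Delta/2\}\le4e^2/\Delta$. The right side therefore has bounded second moment, and $\mathbb E(\hat p'-p')^2\le C/(\gamma N)$.

In both models, $\theta_j$ and $\theta_l$ are Lipschitz functions of $p$ and $p'$ on their compact ranges. The covered coordinates thus contribute $C/(\gamma N)$. By Lemma 2, the others contribute at most
$$\frac{(d-2s)_+^2\sigma^2}{2N(1-2s/\gamma)}+\frac Cn.$$
Finally, $1/n=h\epsilon/N\le1/(\gamma N)$. ∎

## IV. Limits of Channel Noise: Lower Bounds for Arbitrary Encoders

We use the natural parameter $\eta$, defined by $\eta=\theta/\sigma$ in the Gaussian model and by $\tanh\eta_j=2\theta_j-1$ in the Bernoulli model. In both cases,
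$$\frac{dp_\eta}{dp_0}(u)\propto e^{\eta\cdot u},\qquad\mathbb E_\eta e^{v\cdot(U-\mathbb E_\eta U)}\le e^{|v|^2/2}.\tag{4}$$
The score of all the samples is $S=\sum_i(U_i-\mathbb E_\eta U_i)$. Our priors are
$$\lambda_\rho(\eta)=\prod_{j=1}^d\frac1\rho\cos^2\frac{\pi\eta_j}{2\rho},\qquad\eta\in[-\rho,\rho]^d.$$

### A. Re-Expressing the Channel through Attackers' Views

Fix an $(\epsilon,h)$-private scheme. Partition the users into $m=\lfloor n/h\rfloor$ groups $G_1,\dots,G_m$. Each group has size $h$, except that the last also takes the remaining users.

Draw $V_1,\dots,V_m\sim\mathcal N(0,I_s)$ independently of everything else. Define
$$W_g=\sum_{i\in G_g}X_i-V_g,\qquad O=(\Omega,W_1,\dots,W_m).$$
Then
$$Y=\sum_gW_g+\sum_gV_g+Z.\tag{5}$$
Given $O$, the channel has the small inputs $V_g$, however large the $X_i$ are. Privacy limits the information in $O$ itself.

**Lemma 3.** For every $\eta$ in the model,
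$$\mathbb E_\eta\big|\mathbb E_\eta[S\mid O]\big|^2\le F:=2\epsilon h(n+2h).$$

*Proof.* We use the comparison of Fisher and mutual information from [4]. Let $i\in H\subseteq G_g$ with $|H|=h$. Given $\Omega$, the variable $W_g$ is distributed as $Y_H$ plus independent signals. Also, $U_i$ is independent of $(\Omega,U_{H\setminus i})$. So (1) gives $I(U_i;W_g,\Omega)\le\epsilon$.

By (4) and the Donsker–Varadhan inequality, every law $q$ satisfies $|\mathbb E_qU-\mathbb E_\eta U|^2\le2D_{\rm KL}(q\|p_\eta)$. Applying this to the posterior of $U_i$ gives
$$\mathbb E\big|\mathbb E[U_i-\mathbb EU_i\mid W_g,\Omega]\big|^2\le2\epsilon.$$
Group $g$ therefore contributes at most $2\epsilon|G_g|^2$. Given $\Omega$, the contributions of different groups are independent and centered. Finally, $\sum_g|G_g|^2\le nh+2h^2$. ∎

This already gives a bound that is uniform in the dimension.

**Proposition 1.** In the Gaussian location model, for all $n,d,s,h,\epsilon$ and $P$,
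$$R^*\ge\frac{d^2\sigma^2}{F+\pi^2d\sigma^2/B^2}\Big(1+\frac nh\Big)^{-s/d}.$$

*Proof.* Use the prior $\lambda_{B/\sigma}$, and write $\mathcal H$ for differential entropy. A density on $\mathbb R^d$ with Fisher information $\mathcal J$ has entropy at least $\frac d2\log(2\pi ed/\mathcal J)$ [17]. Apply this to the posterior given $O$, as in [16]. By Lemma 3, its mean Fisher information is at most $F+\pi^2d\sigma^2/B^2$. Jensen's inequality gives
$$\mathcal H(\eta\mid O)\ge\frac d2\log\frac{2\pi ed}{F+\pi^2d\sigma^2/B^2}.$$
By (5),
$$I(\eta;Y\mid O)\le\mathcal H\Big(\sum_gV_g+Z\Big)-\mathcal H(Z)=\frac s2\log(1+m).$$
The squared error for $\eta$ is at least $\frac d{2\pi e}\exp\big(\frac2d\mathcal H(\eta\mid Y,O)\big)$. Combining the three bounds proves the claim. ∎

### B. Lower Bounds in Fixed Dimension

When $s$ is comparable to $d$, the last factor in Proposition 1 can lose a power of $n$. Removing it requires the additive structure of (5).

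**Theorem 2.** Consider either model with fixed $1\le s<d$, and any $P\in(0,\infty]$.

1. For $n\ge C$, every $h$ and every $\epsilon>0$,
$$R^*\ge\frac{c}{L^{4s}\big(N+hL^{20s+6}\big)}.$$
2. If $n\to\infty$ with $h=o(n)$ and $n\epsilon\ge L^{20s+8}$, then
$$R^*\ge\frac{(d-2s)_+^2\sigma^2-o(1)}{2N}.$$

The main step is the next lemma. Apart from a logarithmic remainder, a noisy sum of small inputs is sensitive to at most $2s$ parameter directions. If the inputs are well below the noise, it is sensitive to at most $s$.

**Lemma 4.** Let $m\le n$, and let $(a,k)$ be $(L,2s)$ or $(1/L,s)$. For $\tau\in[-1,1]^d$, let the triples $(T_g,V_g,W_g)$, $1\le g\le m$, be independent with laws proportional to $e^{\tau\cdot T_g}\nu_g$. Assume that, under each $\nu_g$,
$$T_g\in\mathbb R^d,\quad\|T_g\|_1\le\tfrac1{10},\qquad V_g\in\mathbb R^s,\quad|V_g|\le a.$$
Let $q_\tau$ be the conditional density of $\sum_gV_g+Z$ given $W_1,\dots,W_m$, where $Z\sim\mathcal N(0,I_s)$ is independent of the triples.

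For $n\ge C$, there is a $d\times k$ matrix $\hat A(\tau)$ of polynomials, with rational coefficients and degree at most $CL$, such that $M=(I+\hat A\hat A^{\mathsf T})^{-1}$ satisfies
$$\mathbb E_\tau\big|M(\tau)\nabla_\tau\log q_\tau\big|\le CL^{10s+2}\qquad\text{for all }\tau.\tag{6}$$

The proof is in Appendix A. The insensitive directions may rotate as the parameter moves, but the polynomial form of $\hat A$ limits their total rotation. Appendix B uses this to prove the following.

**Lemma 5.** Let $(\Lambda,k)$ be $(1,2s)$ or $(L^2,s)$, with $k<d$. Draw $\eta$ from $\lambda_\rho$, where $\rho=1/(10L\sqrt h)$. Let $\hat\eta$ be any function of $\Omega$ and $\sum_iX_i+\Lambda Z$, and put $e=\hat\eta-\eta$. For $n\ge C$ and every $r>0$,
$$(d-k)\Big(\Pr(|e|<r)-\frac1n\Big)\le(\sqrt F+1)\sqrt{\mathbb E\min(|e|^2,r^2)}+Cr\sqrt h\,L^{10s+3}.\tag{7}$$

*Proof of Theorem 2.* Take an estimator of $\theta$ with maximum risk $R$. Project it onto the image of the cube $[-\rho,\rho]^d$ and invert the parametrization. Since $\rho\to0$, this gives an estimator $\hat\eta$ whose risk on the cube is at most some $R'=(1+o(1))R/\sigma^2$.

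For the first part, take $r=2\sqrt{R'}$. On the actual channel, $\Pr(|e|<r)\ge3/4$. The density of $L^2Z$ is everywhere at least $L^{-2s}$ times that of $Z$. If we apply the same estimator to $\sum_iX_i+L^2Z$, it therefore has $\Pr(|e|<r)\ge\frac34L^{-2s}$. Inequality (7) with $k=s$ gives
$$\tfrac12L^{-2s}\le r\big(\sqrt F+1+C\sqrt h\,L^{10s+3}\big).$$
The claim follows because $F\le6N$.

For the second part, we may assume that $d>2s$ and $R'\le d^2/F$. Use (7) with $\Lambda=1$, $k=2s$ and $r=\sqrt{L/F}$. Markov's inequality gives $\Pr(|e|\ge r)\le d^2/L$. The last term of (7) is at most
$$\frac{CL^{10s+7/2}}{\sqrt{n\epsilon}}\le CL^{-1/2}.$$
Hence $(\sqrt F+1)\sqrt{R'}\ge d-2s-o(1)$. Finally, $F=(2+o(1))N\to\infty$. ∎

**Remark 1.** Theorem 2 also applies to differential privacy against the same attacker. Suppose that, for each fixed $\Omega$ and $U_{H\setminus i}$, the view $Y_H$ is $\epsilon_0$-differentially private in $U_i$. Then the relative entropy between neighboring views is at most $\epsilon_0^2/2$ [18]. By convexity, (1) holds with $\epsilon=\epsilon_0^2/2$.

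### C. Minimax Error: Comparison with Digital Transmission

The nonprivate minimax risk is at least $c/n$. Together with Lemma 1 and Theorems 1 and 2, this gives our main conclusions.

**Corollary 1 (rate).** In either model, fix $d$ and $s\ge1$. Let $n\ge C$, $P\ge n^C$, $1/n\le\epsilon\le1$ and $1\le h\le n$. If $s\ge d$, then $R^*=\Theta(1/n)$. If $s<d$, then
$$c\left(\frac1n+\frac1{nh\epsilon\,(\log n)^{24s+6}}\right)\le R^*\le C\left(\frac1n+\frac1{nh\epsilon}\right).$$

**Corollary 2 (exact constant).** In either model, fix $1\le s<d$. Let $n\to\infty$ with $P\ge n^C$, $h^2\epsilon\to0$ and $n\epsilon\ge(\log n)^{20s+8}$. Then
$$nh\epsilon\,R^*\longrightarrow\frac{(d-2s)_+^2\,\sigma^2}{2}.$$

The assumptions of Corollary 2 imply $h\le\sqrt n$ for large $n$, so the second part of Theorem 2 applies.

Table I compares the results with separate digital reports, each of which leaks at most $\epsilon$ nats.

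**Table I.** Minimax error in the Gaussian location model for $h=1$, fixed $d$ and $s$, $P\ge n^C$, $\epsilon\to0$ and $n\epsilon\ge(\log n)^{20s+8}$.

| Transmission | Minimax error |
|---|---|
| Digital [4] | $(1+o(1))\,d^2\sigma^2/(2n\epsilon)$ |
| Over the air, $s<d/2$ | $(1+o(1))\,(d-2s)^2\sigma^2/(2n\epsilon)$ |
| Over the air, $d/2\le s<d$ | between $\dfrac{c}{n\epsilon(\log n)^{4s}}$ and $\dfrac{C}{n\epsilon(\log\frac1\epsilon)^{1/4}}$ |
| Over the air, $s\ge d$ | $\Theta(1/n)$ |

The gain over digital transmission is thus a constant below half bandwidth. From half bandwidth up to $s=d-1$, it is unbounded but at most polylogarithmic. In particular, a logarithmic loss in Corollary 1 is unavoidable.

Proposition 1 covers growing dimension. If $h=1$, $s\log n=o(d)$ and $n\epsilon\gg d\sigma^2/B^2$, its bound is asymptotically the digital lower bound $d^2\sigma^2/(2n\epsilon)$.

## V. Conclusion

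We determined how limited bandwidth and compromised users interact in private over-the-air estimation of Gaussian and Bernoulli means. In fixed dimension, for $1/n\le\epsilon\le1$ and polynomially large power, the minimax error is now known up to logarithmic factors for every $s$ and $h$. Under the further assumptions of Corollary 2, its leading constant is known exactly.

Several questions remain open. We have not found the exact logarithmic factor for $d/2\le s<d$, or the constant when $h^2\epsilon$ stays bounded away from zero. Our bounds need not match for $\epsilon<1/n$. We have not minimized the power of the schemes, and the converse does not allow feedback.

## Appendix A: Proof of Lemma 4

**Step 1: An approximately additive function.** Given $W_g$, let $(T_g',V_g')$ be an independent copy of $(T_g,V_g)$, and put $\tilde V_g=V_g-V_g'$. For $\xi\in\mathbb R^s$, define
$$D_\tau(\xi)=\sum_g\mathbb E_\tau[1-\cos(\xi\cdot\tilde V_g)],\qquad\omega_\tau(\xi)=\sum_g\mathbb E_\tau[T_g\sin(\xi\cdot\tilde V_g)],$$
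$$\Sigma_\tau=\tfrac12\sum_g\mathbb E_\tau[\tilde V_g\tilde V_g^{\mathsf T}],\qquad K_\tau=\sum_g\mathbb E_\tau[T_g\tilde V_g^{\mathsf T}].$$
The density of $(W_g,T_g,V_g,T_g',V_g')$ under $\tau$, relative to its law under $\tau=0$, is
$$\frac{e^{\tau\cdot(T_g+T_g')}}{\mathbb E_0[e^{\tau\cdot T_g}]\;\mathbb E_0[e^{\tau\cdot T_g}\mid W_g]}.\tag{8}$$
It lies in $[1/2,2]$ on the real cube, so $D_0/2\le D_\tau\le2D_0$. It is also holomorphic and bounded by a constant on the complex polydisc $\max_j|\tau_j|\le2$. We omit the subscript $\tau$ when it is fixed.

For complex numbers $z_1,\dots,z_t$ of modulus one, telescoping gives
$$\Big|\prod_jz_j-1\Big|\le\sum_j|z_j-1|,\qquad\Big|\prod_jz_j-1-\sum_j(z_j-1)\Big|\le\sum_{j<l}|z_j-1|\,|z_l-1|.$$
Since $|e^{ix}-1|^2=2(1-\cos x)$ and $|T_g|\le1$, it follows that
$$D\Big(\sum_{j=1}^t\xi_j\Big)\le t\sum_{j=1}^tD(\xi_j),\qquad\Big|\omega\Big(\sum_{j=1}^t\xi_j\Big)-\sum_{j=1}^t\omega(\xi_j)\Big|\le t\sum_{j=1}^tD(\xi_j).\tag{9}$$
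For $|x|\le2$ we have $|\sin x-x|\le x^2/3\le1-\cos x$. Therefore
$$\zeta^{\mathsf T}\Sigma\zeta\le\tfrac32D(\zeta),\qquad|\omega(\zeta)-K\zeta|\le D(\zeta)\qquad\text{if }|\zeta|\le1/a.\tag{10}$$

**Step 2: The choice of $M$.** Let
$$\Gamma=\{\xi:\ |\xi|\le L,\ D_0(\xi)\le L^2\},\qquad N_0=\lceil CL^{2s}\rceil.$$
Call a list $\xi_1,\dots,\xi_u$ in $\Gamma$ *free* if no nonzero integer vector with $|c_j|\le N_0$ satisfies $|\sum_jc_j\xi_j|\le1/a$.

A list of length $s+1$ is never free. Its $(N_0+1)^{s+1}$ combinations with $0\le c_j\le N_0$ lie in a ball of radius $(s+1)N_0L$. This ball is covered by $O((N_0L^2)^s)$ sets of diameter $1/L\le1/a$. If the constant in $N_0$ is large enough, two combinations lie in the same set, and their difference violates freeness.

Fix a free list $\xi_1,\dots,\xi_u$ of maximal length, so $u\le s$. If $a=1/L$, then $u=0$, because every $\xi\in\Gamma$ has $|\xi|\le1/a$. In both cases the matrix
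$$A(\tau)=\big[K_\tau,\ \omega_\tau(\xi_1),\ \dots,\ \omega_\tau(\xi_u)\big]$$
has at most $k$ columns. Pad it with zero columns if necessary.

By (8), the entries of $A$ are holomorphic and bounded by $CnL$ on the polydisc of radius 2. Cauchy's estimates bound their Taylor coefficients of degree $j$ by $CnL2^{-j}$. Truncate at degree $CL$ and round the coefficients to rationals. This gives $\hat A$ with $\|A-\hat A\|\le1/2$ in operator norm on the real cube.

The matrix $M=(I+\hat A\hat A^{\mathsf T})^{-1}$ satisfies $\|M\|\le1$ and $\|M\hat A\|\le1/2$. Hence $\|MA\|\le1$.

**Step 3: $M\omega$ is small on $\Gamma$.** Let $\xi\in\Gamma$. By maximality there are integers of magnitude at most $N_0$ such that
$$\zeta=c_0\xi+\sum_jc_j\xi_j\qquad\text{satisfies}\qquad|\zeta|\le1/a.$$
Here $c_0\ne0$, because the original list is free.

The vector $\zeta$ is a sum of $t\le(s+1)N_0$ elements of the symmetric set $\Gamma$, and each of them has $D_\tau\le2L^2$. Since $\omega$ is odd, (9) gives
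$$D(\zeta)\le2t^2L^2,\qquad\Big|\omega(\zeta)-c_0\omega(\xi)-\sum_jc_j\omega(\xi_j)\Big|\le2t^2L^2.$$
From $\|MA\|\le1$ we get $|M\omega(\xi_j)|\le1$ and $|MK\zeta|\le|\zeta|\le L$. Together with (10), this yields
$$|M\omega(\xi)|\le L+sN_0+4t^2L^2\le CL^{4s+2}.\tag{11}$$

**Step 4: The volume of $\Gamma$.** Put $v=\det(I+\Sigma)^{1/2}$, and note that $v\le(CnL^2)^{s/2}$. Cover the ball of radius $L$ by $CL^{2s}$ sets of diameter $1/L$. Two points of $\Gamma$ in the same set have a difference $\zeta$ with $D(\zeta)\le8L^2$, by (9). By (10), $\zeta^{\mathsf T}(I+\Sigma)\zeta\le13L^2$. Consequently,
$$\operatorname{vol}\Gamma\le CL^{3s}/v.\tag{12}$$

**Step 5: Fourier inversion.** Fix $\xi$, and define the conditional quantities
$$\varphi_g=\mathbb E[e^{i\xi\cdot V_g}\mid W_g],\qquad\dot\varphi_g=\nabla_\tau\varphi_g=\mathbb E[\bar T_ge^{i\xi\cdot V_g}\mid W_g],$$
$$D_g=1-|\varphi_g|^2,\qquad\omega_g=\operatorname{Im}(\dot\varphi_g\bar\varphi_g),$$
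where $\bar T_g=T_g-\mathbb E[T_g\mid W_g]$ has norm at most one. These quantities are independent across $g$.

We have $\dot\varphi_g\bar\varphi_g=\mathbb E[\bar T_ge^{i\xi\cdot\tilde V_g}\mid W_g]$. Given $W_g$, the vector $\bar T_g$ is centered and $\tilde V_g$ is symmetric. Hence
$$|\operatorname{Re}(\dot\varphi_g\bar\varphi_g)|\le D_g,\qquad|\omega_g|^2\le2D_g,\qquad\sum_g\mathbb ED_g=D(\xi),\qquad\sum_g\mathbb E\omega_g=\omega(\xi).$$

The Fourier transform of $\nabla_\tau q_\tau$ is $e^{-|\xi|^2/2}\sum_g\dot\varphi_g\prod_{l\ne g}\varphi_l$. Substitute $\dot\varphi_g=\varphi_g(\dot\varphi_g\bar\varphi_g)+D_g\dot\varphi_g$, and use $|\varphi_l|\le e^{-D_l/2}$ and $D_g\le1$. This gives
$$\big|M\,\widehat{\nabla_\tau q_\tau}(\xi)\big|\le e^{-|\xi|^2/2}\,e^{-\sum_gD_g/2}\Big(\Big|M\sum_g\omega_g\Big|+3\sum_gD_g\Big).\tag{13}$$

On $\Gamma$, independence and (11) bound the expectation of (13) by
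$$|M\omega(\xi)|+\sqrt{2D(\xi)}+3D(\xi)\le CL^{4s+2}.$$
Off $\Gamma$, use $e^{-x/2}\le1-x/3$ for $x\in[0,1]$. The expectation of (13) is then at most $4n\,e^{-|\xi|^2/2-D(\xi)/3}$. Its integral over the complement of $\Gamma$ is at most $Cne^{-L^2/6}$, which is $O(1/v)$. Fourier inversion and (12) now give
$$\mathbb E\sup_y|M\nabla_\tau q_\tau(y)|\le CL^{7s+2}/v.\tag{14}$$

**Step 6: Integration.** Consider the ellipsoid
$$\Big\{y:\ \Big|(I+\Sigma)^{-1/2}\Big(y-\sum_g\mathbb E[V_g\mid W_g]\Big)\Big|\le L^3\Big\}.$$
Its volume is $CL^{3s}v$. By (14), it contributes at most $CL^{10s+2}$ to
$$\mathbb E\int|M\nabla_\tau q_\tau(y)|\,dy=\mathbb E|M\nabla_\tau\log q_\tau|.$$

The vectors $V_g-\mathbb E[V_g\mid W_g]$ are independent, centered and bounded by $2L$, and their covariances sum to $\Sigma$. By Bernstein's inequality and the Gaussian tail bound, $\sum_gV_g+Z$ falls outside the ellipsoid with probability at most $Ce^{-cL^2}$. The score $\nabla_\tau\log q_\tau$ is a conditional expectation of $\sum_g\bar T_g$, so its norm is at most $n$. The exterior therefore contributes at most $Cne^{-cL^2}$. This proves (6). ∎

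## Appendix B: Proof of Lemma 5

**Step 1: Applying Lemma 4.** Let $\mathcal G$ be the event that, for every group $g$,
$$|V_g|\le L\qquad\text{and}\qquad\Big\|\sum_{i\in G_g}U_i\Big\|_1\le L\sqrt h.$$
This event does not involve $\eta$. On the cube, each coordinate of $\mathbb E_\eta U$ has magnitude at most $\rho$, and $|G_g|\le2h$. So (4) gives $\Pr_\eta(\mathcal G^c)\le Cne^{-cL^2}$, which is at most $1/n$ for large $n$.

Put $\tau=\eta/\rho$ and $T_g=\rho\sum_{i\in G_g}U_i$. Given $\Omega$ and $\mathcal G$, the triples $(T_g,V_g/\Lambda,W_g)$ are independent. By (4), they satisfy the assumptions of Lemma 4 with $a=L/\Lambda$. Also, $\hat\eta$ is a function of $O$ and
$$Y^\circ=\sum_gV_g/\Lambda+Z.$$
Let $q$ be the density of $Y^\circ$ given $O$ and $\mathcal G$.

For each value of $\Omega$, choose the first $\hat A$ that satisfies (6) in a fixed enumeration of the countably many candidates. This choice is measurable. The resulting matrix $M$ depends on $\tau$ and $\Omega$, but not on $W_1,\dots,W_m$. It satisfies
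$$0\preceq M\preceq I,\qquad\operatorname{tr}M\ge d-k.$$
On a line parallel to an axis, each entry of $M$ is a rational function of degree at most $CL$ with values in $[-1,1]$. It has at most $CL$ monotone pieces. Hence
$$\int_{[-1,1]^d}|\operatorname{div}_\tau M|\,d\tau\le CL.\tag{15}$$

**Step 2: Integration by parts.** Let $w_\eta(o)$ be the density of the measure $\Pr_\eta(O\in\cdot\,,\mathcal G)$ with respect to $\Pr_0(O\in\cdot\,,\mathcal G)$. It is smooth and positive, and
$$\psi:=\nabla_\eta\log w_\eta(O)=\mathbb E_\eta[S\mid O,\mathcal G].$$
On $\mathcal G$, the joint density of $(\eta,O,Y^\circ)$ is $\lambda_\rho wq$.

Let $\phi$ be the Euclidean projection onto the ball of radius $r$. It is Lipschitz. Its derivative is symmetric and positive semidefinite almost everywhere, and equals $I$ inside the ball.

For fixed $(O,Y^\circ)$, the vector field $\lambda_\rho wq\,M\phi(\hat\eta-\eta)$ vanishes on the boundary of the cube. Its divergence in $\eta$ therefore integrates to zero. Integrating also over $(O,Y^\circ)$ gives
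$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{tr}(M\nabla\phi(e))\big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\,\phi(e)\cdot\big(M\psi+M\nabla_\eta\log q+M\nabla\log\lambda_\rho+\operatorname{div}_\eta M\big)\Big].\tag{16}$$
The left side is at least $(d-k)\big(\Pr(|e|<r)-1/n\big)$.

**Step 3: Bounding the right side.** Since $|\phi|\le r$, inequality (6) bounds the second term of (16) by $CrL^{10s+2}/\rho$. The third term is at most $r\int|\nabla\lambda_\rho|\le Cr/\rho$. For the fourth, recall that $\Omega$ is independent of $\eta$ and that $\lambda_\rho\le\rho^{-d}$. By (15), this term is at most $CrL/\rho$. The three terms together are at most $Cr\sqrt h\,L^{10s+3}$.

For the first term, let $\psi_0=\mathbb E_\eta[S\mid O]$. Then
$$\psi-\psi_0=\psi\,\Pr\nolimits_\eta(\mathcal G^c\mid O)-\mathbb E_\eta[S\mathbf 1_{\mathcal G^c}\mid O].$$
On $\mathcal G$ we have $|S|\le CnL$, so $|\psi|\le CnL$. Also, $\mathbb E_\eta|S|^4\le Cn^2$. For large $n$, it follows that
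$$\big(\mathbb E_\eta|\psi-\psi_0|^2\big)^{1/2}\le CnL\,\Pr\nolimits_\eta(\mathcal G^c)^{1/4}\le1.$$
By Lemma 3 and the Cauchy–Schwarz inequality, the first term of (16) is at most
$$(\sqrt F+1)\sqrt{\mathbb E\min(|e|^2,r^2)}.$$
This proves (7). ∎
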